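# ON THE EXISTENCE OF ASYMPTOTICALLY OPTIMAL BANDWIDTH SELECTORS FOR SUPERKERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider univariate density estimation with the sinc kernel, or with a superkernel whose characteristic function is even, integrable and nonincreasing on $[0,\infty)$. We prove that no data-based bandwidth asymptotically attains the minimal mean integrated squared error at all square integrable densities, or even at all band-limited ones. A selector that converges to the limit of the optimal bandwidth at every band-limited density must lose the parametric rate at some fixed band-limited density. If the band limit, possibly infinite, is known to lie in a given set, an asymptotically optimal selector exists if and only if that set contains no strictly increasing sequence together with its limit. Nevertheless, for every $\varepsilon>0$, a single selector is asymptotically within a factor $1+\varepsilon$ of the optimum at all square integrable densities. For large samples, the smallest worst-case risk ratio compatible with this property has exact order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

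*Key words and phrases:* Band-limited density, bandwidth selection, cross-validation, mean integrated squared error, oracle inequality, sinc kernel, superkernel.

## 1. Introduction

The bandwidth of a kernel density estimator has to be chosen from the data, and one would like this choice to cost nothing in large samples. Let $X_1,\dots,X_n$ be independent observations from a density $f$ in the class $\mathcal F$ of all square integrable densities on $\mathbb R$. With $K_h(x)=K(x/h)/h$, the estimator is

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

Its integrated squared error, its mean integrated squared error (MISE) and the minimal MISE are

$$\mathrm{ISE}_{f,n}(h)=\int(f_{n,h}-f)^2,\qquad M_{f,n}(h)=E_f\,\mathrm{ISE}_{f,n}(h),\qquad \Phi_n(f)=\inf_{h>0}M_{f,n}(h).$$

We write $R(g)=\int g^2$ and $\varphi_f(t)=\int e^{itx}f(x)dx$. The *band limit* of $f$ is $D_f=\sup\{t\ge0:\varphi_f(t)\ne0\}\in(0,\infty]$, and $f$ is *band-limited* if $D_f<\infty$.

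The following condition is assumed throughout.

**(K)** $K(x)=(2\pi)^{-1}\int e^{-itx}\kappa(t)dt$, where $\kappa$ is even, integrable and nonincreasing on $[0,\infty)$, with $\kappa=1$ on $[0,1]$ and $\kappa<1$ on $(1,\infty)$.

The length of the flat part is only a normalization, and $K$ need not be integrable. Both the trapezoidal superkernel $(\cos x-\cos2x)/(\pi x^2)$ and the sinc kernel $\sin x/(\pi x)$ satisfy (K).

Chacón, Montanero, Nogales and Pérez (2007) studied the exact minimizer $h_{0,n}(f)$ of the MISE without smoothness assumptions. For integrable kernels satisfying (K), their theorems show that it exists and that

$$h_{0,n}(f)\to1/D_f\quad\text{as }n\to\infty. \tag{1}$$

If $f$ is band-limited, this limit is the largest bandwidth with zero bias, and it yields a MISE of order $n^{-1}$. To take advantage of this, Chacón, Montanero and Nogales (2007) use the reciprocal of an estimate of $D_f$ due to Politis (2003).

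A *selector* is a sequence $\hat h=(\hat h_n)$ of statistics with values in $(0,\infty]$, where $f_{n,\infty}=0$. Its risk ratio is

$$\rho_n(\hat h,f)=\frac{E_f\,\mathrm{ISE}_{f,n}(\hat h_n)}{\Phi_n(f)}.$$

We call $\hat h$ *asymptotically optimal* at $f$ if $\limsup_n\rho_n(\hat h,f)\le1$, *rate optimal* at $f$ if this upper limit is finite, and *consistent* at $f$ if $\hat h_n\to1/D_f$ in probability.

Stone (1984) proved that cross-validation asymptotically attains the minimal ISE at every bounded density. His kernels have compact support, so none of them is a superkernel. Is there a selector with a similar property under (K)? Does estimating the limit in (1) deliver the parametric rate? If not, what must be known about $f$, and how close to the optimum can one come knowing nothing?

Section 2 answers the first two questions in the negative and determines exactly what prior information on $D_f$ makes asymptotic optimality possible. Section 3 shows that every factor $1+\varepsilon$ can be attained without prior information, and finds its price. The proofs are collected in Section 4.

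## 2. Existence of an Asymptotically Optimal Selector

For $D\in(0,\infty]$, the class $\mathcal F_D=\{f\in\mathcal F:D_f\le D\}$ is a complete metric space under the distance $\|f-g\|_1+\|f-g\|_2$. A subset is *residual* if it contains a countable intersection of dense open sets; by Baire's theorem it is then dense. A set $\mathcal N\subset\mathbb N$ has *upper density one* if $\limsup_m\#(\mathcal N\cap[1,m])/m=1$.

**Theorem 1.** *Assume* (K)*, and let $0<D_1<D_2<\cdots$ have limit $D_\infty\le\infty$. Suppose that, at each $f\in\mathcal F$ with $D_f\in\{D_1,D_2,\dots\}$, the selector $\hat h$ has at least one of the following properties:*

(i) *it is consistent;*

(ii) *it is asymptotically optimal;*

(iii) *$\mathrm{ISE}_{f,n}(\hat h_n)/\inf_h\mathrm{ISE}_{f,n}(h)\to1$ in probability.*

*Then, for every $f$ in a residual subset of $\mathcal F_{D_\infty}$, we have $D_f=D_\infty$ and*

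$$\frac{\mathrm{ISE}_{f,n}(\hat h_n)}{\Phi_n(f)}\to\infty\quad\text{in probability}$$

*along a set of sample sizes, depending on $f$, of upper density one. In particular, at these densities $\hat h$ is not rate optimal, and both* (ii) *and* (iii) *fail.*

Thus Stone's theorem has no counterpart under (K), whatever selector is used. The failure already occurs among the densities with $1\le D_f\le1+\delta$, for any $\delta>0$. These densities are bounded and analytic, and the constant bandwidth $1/(1+\delta)$ estimates all of them without bias at the rate $n^{-1}$. Yet every selector that is consistent on this class satisfies $\limsup_n nE_f\,\mathrm{ISE}_{f,n}(\hat h_n)=\infty$ at some member of it.

The closest precedent that we know is the conflict between AIC and BIC. Yang (2005) showed that consistent model selection is incompatible with minimax rate optimality, and Leeb and Pötscher (2008) proved a related result for sparse estimators. We borrow their idea of a perturbation that a consistent rule cannot detect. Their conclusions, however, concern the maximal risk, with an unfavorable parameter that changes with $n$. At fixed parameters, Ing (2007) and Ding, Tarokh and Yang (2018) obtain rules that are efficient for autoregressions of both finite and infinite order, under regularity conditions. In Theorem 1 the density is fixed, and it may itself be one for which the optimal rate is parametric. Passing to a fixed density is a condensation of singularities, in the spirit of the slow-rate theorems of Devroye (1983).

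The next theorem shows that the obstruction in Theorem 1 is the only one.

**Theorem 2.** *Assume* (K)*. For a nonempty set $\mathcal D\subset(0,\infty]$, the following assertions are equivalent:*

(a) *Some selector is asymptotically optimal at every $f\in\mathcal F$ with $D_f\in\mathcal D$.*

(b) *Some selector is both consistent and rate optimal at every $f\in\mathcal F$ with $D_f\in\mathcal D$.*

(c) *No strictly increasing sequence in $\mathcal D$ has its limit in $\mathcal D$.*

Condition (c) says that each point of $\mathcal D$ has a gap immediately to its left. These gaps are disjoint, so (c) fails for every uncountable set.

**Example 1.** An asymptotically optimal selector exists for $\mathcal D=\{1,2,\dots\}$ and also for $\mathcal D=\{\infty\}$, but not for their union. One exists for $\mathcal D=\{2\}\cup\{2+1/j:j\ge1\}$, but none exists for $\mathcal D=\{2\}\cup\{2-1/j:j\ge1\}$.

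## 3. Behavior of Nearly Optimal Selectors

Our positive results combine two known types of selector. The first is the cross-validation bandwidth $\hat h_{CV}$ of Rudemo (1982) and Bowman (1984). We take it to be the largest minimizer, over all $h>0$, of the usual simplified criterion

$$\mathrm{CV}(h)=\int f_{n,h}^2-\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j).$$

The second is a penalized frequency cut-off, of the kind studied by Comte, Rozenholc and Taupin (2006). Let $\varphi_n(t)=n^{-1}\sum_je^{itX_j}$. For $\lambda\ge\lambda_0:=800$, let $\hat D_\lambda$ be the smallest maximizer over $T\ge0$ of

$$\frac n\pi\int_0^T|\varphi_n(t)|^2dt-\lambda T. \tag{2}$$

Almost surely, $\hat D_\lambda$ exists for all $n$ and $\hat h_{CV}$ exists for $n\ge3$. Our numerical constants are chosen for the proofs and are not meant for practical use.

**Theorem 3.** *Assume* (K)*. There are constants $C$ and $n_0$, depending only on $K$, for which the following assertions hold.*

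(a) *For each $\eta>0$ there are $C_\eta$ and $n_\eta$, depending only on $\eta$ and $K$, such that*

$$E_f\,\mathrm{ISE}_{f,n}(\hat h_{CV})\le(1+\eta)\Phi_n(f)+C_\eta\frac{R(f)}n,\qquad f\in\mathcal F,\ n\ge n_\eta. \tag{3}$$

*Moreover, $\sup_{f\in\mathcal F}\rho_n(\hat h_{CV},f)\le C$ for $n\ge n_0$.*

(b) *The selector $\hat h_{CV}$ is asymptotically optimal at $f\in\mathcal F$ if and only if $D_f=\infty$. The same condition is necessary and sufficient for its consistency.*

(c) *If $\lambda_0\le\lambda_n\to\infty$ and $\lambda_n=o(n)$, then $\hat h_n=1/\hat D_{\lambda_n}$ is consistent at every $f\in\mathcal F$, and $\sup_{f\in\mathcal F}\rho_n(\hat h,f)\le C\lambda_n$.*

Oracle inequalities with leading constant close to one were obtained by Dalelane (2005), for cross-validation over kernels with monotone Fourier transform, and by Lerasle, Magalhães and Reynaud-Bouret (2016), for finite families of kernels. They assume a bounded density, and their remainders are $n^{-1}$ times a factor growing with $n$ or with the size of the family. Here $\Phi_n(f)$ may itself be of order $n^{-1}$, so no such factor can be allowed. The remainder in (3) is at most a fixed multiple of $\Phi_n(f)$, uniformly over $\mathcal F$.

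Part (c) shows that the loss forced by consistency in Theorem 1 can diverge arbitrarily slowly. By giving up consistency we can do much better. For $\alpha\in(0,1]$, $\lambda\ge\lambda_0$ and $L>0$, define

$$\tilde h_n=\begin{cases}\hat h_{CV}&\text{if }\ \hat h_{CV}\,R(f_{n,\hat h_{CV}})\le1/L,\\[2pt] 1/\{(1+\alpha)\hat D_\lambda\}&\text{otherwise.}\end{cases} \tag{4}$$

This selector is location invariant and scale equivariant. It accepts the cross-validation bandwidth only when that bandwidth is small compared with the spread of the estimate.

**Theorem 4.** *Assume* (K)*.*

(a) *For every $\varepsilon\in(0,1/2]$, the parameters in* (4) *can be chosen, depending only on $\varepsilon$ and $K$, so that for every $f\in\mathcal F$*

$$\limsup_{n\to\infty}\rho_n(\tilde h,f)\le\begin{cases}1&\text{if }D_f=\infty,\\1+\varepsilon&\text{if }D_f<\infty,\end{cases}$$

*and so that, with $C$ and $n_0$ depending only on $K$,*

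$$\sup_{n\ge n_0}\ \sup_{f\in\mathcal F}\rho_n(\tilde h,f)\le C\log(1/\varepsilon).$$

(b) *Let $f$ be any band-limited density. There are $c_f,\varepsilon_f>0$, depending only on $f$ and $K$, such that for $0<\varepsilon\le\varepsilon_f$ every selector with $\limsup_n\rho_n(\hat h,f)\le1+\varepsilon$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal F_{3D_f}}\rho_n(\hat h,g)\ge c_f\log(1/\varepsilon).$$

Together, Theorems 1 and 4 give

$$\inf_{\hat h}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}\rho_n(\hat h,f)=1,$$

and show that the infimum is not attained. The logarithm in part (b) has the same origin as the one in the constrained risk inequality of Brown and Low (1996).

**Example 2.** Take the trapezoidal superkernel and the Fejér–de la Vallée-Poussin density $f(x)=(1-\cos x)/(\pi x^2)$. Then $D_f=1$, and $n\Phi_n(f)\to1/\pi$ by Lemma 1 below. By Theorem 3, cross-validation is neither consistent nor asymptotically optimal at $f$. This agrees with its poor performance in the simulations of Chacón, Montanero and Nogales (2007).

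On the other hand, let $\alpha_n=1/\log n$ and $\lambda_n=\lambda_0+\sqrt n$. Under (K), the selector $1/\{(1+\alpha_n)\hat D_{\lambda_n}\}$ is asymptotically optimal at every band-limited $f$ such that

$$\int_{D_f-x}^{D_f}|\varphi_f(t)|^2dt\ge x^s\quad\text{for some }s>0\text{ and all small }x>0, \tag{5}$$

as is shown at the end of Section 4. The density above satisfies (5). So information on how $\varphi_f$ vanishes at the edge of its support can replace information on the position of that edge.

## 4. Proofs

The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line; subscripts indicate further dependence. We parametrize by $T=1/h$, writing $I(T)$, $M(T)$ and $U(T)$ for the ISE, the MISE and $\mathrm{CV}$ at $h=1/T$, and $\hat T=1/\hat h_n$. When the density is clear, we put

$$\varphi=\varphi_f,\quad D=D_f,\quad r=R(f),\quad\Phi_n=\Phi_n(f),\quad\xi=\varphi_n-\varphi.$$

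Let $w=2\kappa-\kappa^2$, $\kappa_T(t)=\kappa(t/T)$, $w_T(t)=w(t/T)$ and $\kappa_0=0$. For functions of the frequency we use

$$\langle u,v\rangle=\frac1{2\pi}\mathrm{Re}\int u\bar v,\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_{S,T}^2=\frac1{2\pi}\int_{S<|t|\le T}|u|^2.$$

Finally, set

$$B(T)=\|(1-\kappa_T)\varphi\|^2,\quad A(T)=B(T)+\frac{R(K)T}n,\quad\beta(T)=\|\varphi\|_{T,\infty}^2,\quad N(T)=n\|\xi\|_{0,T}^2.$$

Since $nE|\xi(t)|^2=1-|\varphi(t)|^2$, Parseval's identity gives

$$I(T)=\|\kappa_T\xi-(1-\kappa_T)\varphi\|^2,\qquad M(T)=B(T)+\frac1{\pi n}\int_0^\infty\kappa_T^2(1-|\varphi|^2). \tag{6}$$

Hence $0\le A-M\le r/n$. The function $B$ is nonincreasing, tends to zero at infinity, and is positive exactly on $[0,D)$. In particular, $\Phi_n\to0$. If $D<\infty$, then $r\le D/\pi$, and on $[D,\infty)$ the function $I(T)=\|\kappa_T\xi\|^2$ is nondecreasing, with $nM(T)=R(K)T-r$.

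Fix an integer $b\geq 1$ with $\kappa(b)\le1/2$. Then

$$\beta(bT)/4\le B(T)\le\beta(T). \tag{7}$$

Each function $v\in\{\kappa^2,w\}$ equals $\nu([|t|,\infty))$ almost everywhere, for a probability measure $\nu$ with finite mean $\int_0^\infty v$. Therefore

$$n\langle v(\cdot/T)\xi,\xi\rangle=\int N(uT)\,\nu(du). \tag{8}$$

The cross-validation criterion is the continuous function

$$U(T)=-\langle w_T\varphi_n,\varphi_n\rangle+2K(0)T/n.$$

As $T\to0$, $U(T)/T$ tends to $R(K)-2K(0)(1-1/n)$, which is negative for $n\ge3$ because $R(K)\le K(0)$. If the observations are distinct, the Riemann–Lebesgue lemma gives $U(T)/T\to R(K)/n$ as $T\to\infty$. Similarly, (2) divided by $T$ tends to $1/\pi-\lambda<0$. Thus $\hat T_{CV}=1/\hat h_{CV}$ and $\hat D_\lambda$ exist.

**Lemma 1.** *For all $f\in\mathcal F$, $n$ and $T$, we have $T\le CnM(T)$ and $r\le Cn\Phi_n$. Moreover, $n\Phi_n\to R(K)D-r$. This limit is infinite if $D=\infty$, and at least $cD$ otherwise.*

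**Proof.** For a positive integer $k$, the inequality $1-\cos kx\le k^2(1-\cos x)$ gives $1-|\varphi(kt)|^2\le k^2(1-|\varphi(t)|^2)$. Taking $k=2b$ and using (6) and (7),

$$bT=\int_{bT}^{2bT}(1-|\varphi|^2)+\int_{bT}^{2bT}|\varphi|^2\le(2b)^3\int_0^T(1-|\varphi|^2)+4\pi B(T)\le CnM(T).$$

Consequently $r\le bT/\pi+\beta(bT)\le CnM(T)$ for every $T$.

Fix $S<D$. For $T\le S$ we have $nM(T)\ge nB(S)\to\infty$, while for $T\ge S$ we have $nM(T)\ge R(K)S-r$. So $\liminf n\Phi_n\ge R(K)D-r$. If $D<\infty$, then $nM(D)=R(K)D-r$, which gives both the reverse inequality and the last assertion. ∎

The next two lemmas control the stochastic error at all frequencies in terms of $r$ alone. We use the bounded differences inequality and Bennett's inequality (Boucheron, Lugosi and Massart (2013, Theorems 6.2 and 2.9)). We also use the bound $E(\sum_{j\le n}Z_j)^4\le Cn\sum_{j\le n}EZ_j^4$ for martingale differences, which follows from Burkholder's inequality (Hall and Heyde (1980, Theorem 2.10)).

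**Lemma 2.** *Let $Y_T=\pi N(T)/T$ and $q=r/T$.*

(a) *For all $y>0$, $P(Y_T\geq y)\le Ce^{-cy}$. The same bound holds for $n|\xi(t)|^2$, for every $t$.*

(b) *If $q\le1$, then $E\big[(Y_T-1)^4\mathbf 1\{|Y_T-1|>48/\sqrt n\}\big]\le Cq^{25/24}$.*

**Proof.** Use the inner product $(u,v)=(2T)^{-1}\mathrm{Re}\int_{-T}^Tu\bar v$, with norm $|\cdot|_*$. The functions $e_i(t)=e^{itX_i}$ are unit vectors with mean $\varphi$, and $|\varphi|_*^2\le\min(1,\pi q)$. With $k(x)=\sin x/x$,

$$(e_i,e_j)=k(T(X_i-X_j)),\qquad Y_T=\frac1n\Big|\sum_i(e_i-\varphi)\Big|_*^2.$$

We have $EY_T\le1$, and changing one observation changes $Y_T^{1/2}$ by at most $2/\sqrt n$. Hence $P(Y_T^{1/2}\geq1+x)\le e^{-x^2/2}$ for $x>0$. The same argument applies to $\sqrt n|\xi(t)|$, and (a) follows.

For (b), let $H_{ij}=(e_i-\varphi,e_j-\varphi)$. Then $|H_{ij}|\le4$ and $|H_{ij}-(e_i,e_j)|\le3\sqrt{\pi q}$. The density of $X_1-X_2$ is bounded by $r$, so $EH_{12}^2\le Cq$. By the Cauchy–Schwarz inequality, $\sup_y\int k^2(T(x-y))f(x)dx\le C\sqrt q$, so $E(H_{12}^2\mid X_2)\le C\sqrt q$.

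The variables $Z_j=\sum_{i<j}H_{ij}$ are martingale differences. Given $X_j$, the terms of $Z_j$ are independent and centered, and therefore

$$EZ_j^4\le nEH_{12}^4+3n^2E\{E(H_{12}^2\mid X_2)\}^2\le C(nq+n^2q^{3/2}).$$

Since $Y_T-1=n^{-1}\sum_i(H_{ii}-1)+2n^{-1}\sum_jZ_j$, we get $E(Y_T-1)^4\le C(q/n+q^{3/2})$. This proves (b) when $q\ge n^{-24}$.

Suppose now that $q<n^{-24}$. Call two observations close if their distance is at most $n^2/T$. A given pair is close with probability at most $2n^2q$, so the probability that there are two disjoint close pairs is at most $4n^8q^2$. As $|Y_T-1|\le4n$, this event contributes at most $Cn^{12}q^2\le Cq^{3/2}$ to the expectation.

Outside this event, deleting at most two observations leaves no close pair. The remaining $e_i$ have mutual inner products bounded by $n^{-2}$ in absolute value, so the squared norm of their sum lies between $n-3$ and $n+1$. It follows that

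$$\Big|\,\Big|\sum_i(e_i-\varphi)\Big|_*-\sqrt n\,\Big|\le\sqrt3+2+n\sqrt{\pi q}\le6.$$

Then $|Y_T-1|\le48/\sqrt n$, and there is no further contribution. ∎

From now on, $p=49/48$.

**Lemma 3.** *For $\theta\in(0,1)$ and $\lambda\ge\lambda_0$, define*

$$W_\theta=\sup_{T>0}\big(|N(T)-T/\pi|-\theta T\big)_+,\qquad\Xi_\lambda=\sup_{T>0}\big(N(T)-\lambda T/8\big)_+.$$

*Then $EW_\theta^p\le C_\theta r^p$ for $n\ge(48/\theta)^2$, and $E\,\Xi_\lambda\le Ce^{-c\lambda}r$ for all $n$.*

**Proof.** Let $t_j=r(1+\theta)^j$, $j\in\mathbb Z$, and $V_j=t_j|Y_{t_j}-1|\mathbf 1\{|Y_{t_j}-1|>\theta\}$. Since $N$ is nondecreasing, for $T\in[t_j,t_{j+1}]$ we have

$$(1-2\theta)T-V_j\le\pi N(T)\le(1+3\theta)T+V_{j+1}.$$

Thus $W_\theta^p\le\sum_jV_j^p$. By Lemma 2, $EV_j^p\le Ct_j^p$ for $j<0$ and $EV_j^p\le C_\theta t_j^p(r/t_j)^{25/24}$ for $j\ge0$. These bounds sum to at most $C_\theta r^p$, because $p<25/24$.

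For the second claim, take instead $t_j=r2^j$. Monotonicity gives

$$\Xi_\lambda\le\sum_jt_jY_{t_j}\mathbf 1\{Y_{t_j}>\lambda/16\}.$$

By Lemma 2(a), $E[Y_{t_j}\mathbf 1\{Y_{t_j}>\lambda/16\}]\le Ce^{-c\lambda}$, which suffices for $j<0$. For $j\ge0$, since $\lambda/16\ge50$, Lemma 2(b) also bounds this expectation by $C2^{-25j/24}$. The geometric mean of the two bounds, with weights $1/50$ and $49/50$, is $Ce^{-c\lambda/50}2^{-pj}$. Multiplying by $t_j$ and summing finishes the proof. ∎

**Lemma 4.** *Let $\eta\in(0,1/3]$. For $n\ge n_\eta$ and every $f\in\mathcal F$, there is a random variable $W\ge0$ with $EW^p\le C_\eta r^p$ such that, simultaneously for all $S,T>0$,*

$$|I(T)-A(T)|\le\eta A(T)+W/n,$$

$$|U(T)-U(S)-A(T)+A(S)|\le\eta\{A(S)+A(T)\}+W/n.$$

**Proof.** Expanding the squares gives

$$I(T)-A(T)=\Big\{\langle\kappa_T^2\xi,\xi\rangle-\frac T{2\pi n}\int\kappa^2\Big\}-2\langle(w_T-\kappa_T)\varphi,\xi\rangle,$$

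$$U(T)+r-A(T)=-\Big\{\langle w_T\xi,\xi\rangle-\frac T{2\pi n}\int w\Big\}-2\langle w_T\varphi,\xi\rangle.$$

Let $0<\theta\le\delta<1$, to be chosen later, and let $n\ge(48/\theta)^2$. By (8), both terms in braces are at most $(C\theta T+W_\theta)/n$ in absolute value.

It remains to bound $\langle m\varphi,\xi\rangle$, where either $m=w_T-w_S$ with $S\le T$, or $m=w_T-\kappa_T$ and we put $S=T$. In both cases

$$0\le m\le\min(1-\kappa_S,\,2\kappa_T).$$

Moreover, on $[0,\infty)$, $m$ is a difference of two nonincreasing functions lying between $0$ and $\min(1,2\kappa_T)$. Let $t_j=r(1+\theta)^j$, and let $o_j$ be the oscillation of $m$ on $(t_j,t_{j+1}]$. Then $o_j\le1$, $\sum_jo_j\le2$ and, summing by parts, $\sum_jo_jt_j\le CT$.

Write $\|\cdot\|_{(j)}=\|\cdot\|_{t_j,t_{j+1}}$. Let $u_j$ be the restriction of $\varphi/\|\varphi\|_{(j)}$ to $\{t_j<|t|\le t_{j+1}\}$, with $u_j=0$ if $\|\varphi\|_{(j)}=0$, and put

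$$\zeta_j=\langle u_j,\xi\rangle,\qquad W'=\sum_{j\in\mathbb Z}(n\zeta_j^2-\theta^2t_j)_+.$$

Note that $W'$ does not depend on $S$ or $T$.

Let $J$ be the first index with $t_J\ge(1+\delta)S$, so that $t_J\le(1+3\delta)S$. The definition of $W_\theta$ gives

$$n\|\xi\|_{S,t_J}^2\le C\delta S+2W_\theta,\qquad n\|\xi\|_{(j)}^2\le C\theta t_j+2W_\theta.$$

The function $m$ vanishes on $[-S,S]$. Approximating it by $m(t_{j+1})$ on each block with $j\ge J$, we obtain

$$|\langle m\varphi,\xi\rangle|\le B(S)^{1/2}\|\xi\|_{S,t_J}+\sum_{j\ge J}\|\varphi\|_{(j)}\big\{2\kappa_T(t_{j+1})|\zeta_j|+o_j\|\xi\|_{(j)}\big\}.$$

Here $\sum_{j\ge J}\|\varphi\|_{(j)}^2\le B(S)/\{1-\kappa(1+\delta)\}^2$. Also, since $\theta t_j=t_{j+1}-t_j$,

$$\sum_j\kappa_T(t_{j+1})^2\,n\zeta_j^2\le C\theta T+W',\qquad\sum_jo_j^2\,n\|\xi\|_{(j)}^2\le C\theta T+4W_\theta.$$

The Cauchy–Schwarz inequality therefore yields

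$$n\langle m\varphi,\xi\rangle^2\le B(S)\big\{(C\delta+C_\delta\theta)T+C_\delta(W_\theta+W')\big\},$$

and hence

$$2|\langle m\varphi,\xi\rangle|\le\eta B(S)+\frac{(C\delta+C_\delta\theta)T+C_\delta(W_\theta+W')}{\eta n}.$$

Choosing first $\delta$ and then $\theta$ small enough, in terms of $\eta$ and $K$, proves both inequalities with $W=C_\eta(W_\theta+W')$.

Finally, we bound the $p$th moment of $W'$. For $j<0$, the inequality $n\zeta_j^2\le N(t_{j+1})$ and Lemma 2(a) give $E(n\zeta_j^2)^p\le Ct_j^p$. For $j\ge0$, write

$$\zeta_j=\frac1n\sum_i\{g_j(X_i)-Eg_j(X_i)\},\qquad g_j(x)=\frac1{2\pi}\int u_j(t)e^{-itx}dt.$$

The function $g_j$ is real, with $\int g_j^2\le1$ and $\sup|g_j|\le t_j^{1/2}$. Hence $Eg_j^2(X_1)\le(t_jr)^{1/2}$. So $(n/t_j)^{1/2}\zeta_j$ is a sum of independent centered variables bounded by $2/\sqrt n$, with total variance at most $v=(r/t_j)^{1/2}$.

By Bennett's inequality, such a sum exceeds $x$ with probability at most $\{ev/(\mu x)\}^{x/\mu}$ whenever $\mu$ bounds the summands. For $x\ge\theta$ we may take $\mu=x/3$, which gives

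$$P(n\zeta_j^2\ge x^2t_j)\le C(r/t_j)^{3/2}x^{-6}.$$

Thus $E(n\zeta_j^2-\theta^2t_j)_+^p\le C_\theta t_j^p(r/t_j)^{3/2}$. Since $3/(2p)>1$, Minkowski's inequality gives $E(W')^p\le C_\theta r^p$. Lemma 3 completes the proof. ∎

Applying Lemma 4 to the inequality $U(\hat T_{CV})\le U(T)$ gives $A(\hat T_{CV})\le(1+3\eta)A(T)+2W/n$. Consequently, for all $T>0$,

$$A(\hat T_{CV})\le2A(T)+2W/n, \tag{9}$$

$$I(\hat T_{CV})\le(1+5\eta)A(T)+4W/n\le I(T)+6\eta A(T)+5W/n. \tag{10}$$

Since $\inf A\le\Phi_n+r/n$, it follows that

$$EI(\hat T_{CV})\le(1+5\eta)\Phi_n+C_\eta r/n. \tag{11}$$

We record what this says in each case. If $D=\infty$, then $n\Phi_n\to\infty$, so (11) shows that cross-validation is asymptotically optimal. It is also consistent, since (9) gives $B(\hat T_{CV})\to0$ in probability and $B$ is positive and nonincreasing. If $D<\infty$, then (10) with $T=D$ shows that $nI(\hat T_{CV})$ has a bounded $p$th moment for large $n$.

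**Lemma 5.** *Let $\lambda\ge\lambda_0$ and $\hat D=\hat D_\lambda$. The following assertions hold for all $n$ and $f\in\mathcal F$.*

(a) *For every $S\in[\hat D,2\hat D]$, $nI(S)\le C(\lambda n\Phi_n+\Xi_\lambda)$.*

(b) *If $D<\infty$, then $E(\hat D-D)_+\le CDe^{-c\lambda}$.*

(c) *If $0<S<T<\infty$ and $n\|\varphi\|_{S,T}^2\ge4\lambda T$, then $P(\hat D\le S)\le C\exp(-cn\|\varphi\|_{S,T}^2/T)$. In particular, for fixed $f$ and $S<D$, and $\lambda=o(n)$, this probability is exponentially small in $n$.*

**Proof.** Fix $T>0$. If $\hat D>T$, the maximizing property of $\hat D$ gives

$$\lambda(\hat D-T)\le n\|\varphi_n\|_{T,\hat D}^2\le2n\beta(T)+\lambda\hat D/4+2\Xi_\lambda.$$

If $\hat D\le T$, it gives $n\|\varphi_n\|_{\hat D,T}^2\le\lambda T$, so that $n\beta(\hat D)\le n\beta(T)+2\lambda T+2N(T)$. In both cases,

$$n\beta(\hat D)+\lambda\hat D\le C\{n\beta(T)+\lambda T+\Xi_\lambda\}.$$

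By (7) and Lemma 1, the infimum over $T$ of $n\beta(T)+\lambda T$ is at most $C\lambda n\Phi_n$. By (6)–(8), $nI(S)\le2n\beta(S)+C\lambda S+2\Xi_\lambda$. This proves (a).

If $\hat D>D$, then $\varphi_n=\xi$ on $(D,\hat D]$, and so

$$\int_D^{\hat D}n|\xi(t)|^2dt\ge\pi\lambda(\hat D-D).$$

When $\hat D\le2D$, this implies $\hat D-D\le\int_D^{2D}(n|\xi(t)|^2-\lambda)_+dt$. When $\hat D>2D$, it implies $N(\hat D)\ge\lambda\hat D/2$, and hence $\hat D\le\Xi_\lambda$. Part (b) follows from Lemmas 2(a) and 3, because $r\le D/\pi$.

Under the conditions of (c), the event $\hat D\le S$ implies $n\|\varphi_n\|_{S,T}^2\le\lambda T\le n\|\varphi\|_{S,T}^2/4$. Then $N(T)\ge n\|\varphi\|_{S,T}^2/4$, and Lemma 2(a) applies. ∎

We turn to the lower bounds. The first step is that a nearly optimal selector rarely overestimates the band limit.

**Lemma 6.** *Let $D=D_f<D'<\infty$ and $\varepsilon\ge0$. If $\limsup_n\rho_n(\hat h,f)\le1+\varepsilon$, then*

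$$\limsup_{n\to\infty}P_f(\hat T>D')\le C_{f,D'}\,\varepsilon^{1/3}.$$

*Moreover, each of the properties* (i)–(iii) *in Theorem* 1 *implies $P_f(\hat T>D')\to0$.*

**Proof.** We first show that no choice of bandwidth improves appreciably on $T=D$:

$$E\sup_{T\ge0}n\{I(D)-I(T)\}_+\to0. \tag{12}$$

For $T\ge D$ we have $I(T)\ge I(D)$. Fix $S\in(0,D)$. For $S\le T\le D$, discarding the frequencies $S<|t|\le D$ from $I(T)$ gives

$$I(D)-I(T)\le\|\xi\|_{S,D}^2+\langle(\kappa_D^2-\kappa_S^2)\xi,\xi\rangle,$$

and the right side has mean at most $C(D-S)/n$. For $T\le S$, (6) gives $I(T)^{1/2}\ge B(S)^{1/2}-I(D)^{1/2}$, so $I(T)\ge I(D)$ unless $I(D)>B(S)/4$. By (8), Lemma 2(a) and Minkowski's inequality, $nI(D)$ has a bounded second moment. Hence $E[nI(D)\mathbf 1\{I(D)>B(S)/4\}]\to0$. Letting $S\uparrow D$ proves (12).

Put $\Delta_n=n\{I(\hat T)-I(D)\}_+$. Since $nEI(D)=\lim_n n\Phi_n\le R(K)D$, the hypothesis and (12) give $\limsup E\Delta_n\le\varepsilon R(K)D$.

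Let $D''=(D+D')/2$, and let $u$ be the indicator of $\{D''<|t|\le D'\}$, normalized so that $\|u\|=1$. On the event $\hat T>D'$,

$$\Delta_n\ge n\langle(\kappa_{D'}^2-\kappa_D^2)\xi,\xi\rangle\ge\{1-\kappa(D''/D)^2\}\,n\langle u,\xi\rangle^2.$$

The variable $\sqrt n\langle u,\xi\rangle$ has a centered normal limit. Its variance is positive, because the inverse Fourier transform of $u$ is a nonconstant analytic function and $X_1$ has a density. Therefore, for every $y>0$,

$$\limsup_nP(\hat T>D')\le\limsup_nP(\Delta_n>y)+C_{f,D'}\sqrt y. \tag{13}$$

Apply Markov's inequality with $y=\varepsilon^{2/3}$, or let $y\downarrow0$ if $\varepsilon=0$. This proves the first assertion and covers property (ii). Property (iii) implies $\Delta_n\to0$ in probability, since $nI(D)$ is bounded in probability, so (13) covers it too. The claim for (i) is immediate. ∎

The second step is that a selector which rarely overestimates the band limit must overlook a small modulation of the density.

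**Lemma 7.** *Let $D=D_f<D'<D^*<\infty$ and $\omega=D^*-D$. For $0<\tau\le1/2$, define*

$$g_\tau(x)=f(x)\big[1+\tau\{\cos\omega x-E_f\cos\omega X_1\}\big].$$

*Then $g_\tau\in\mathcal F$, $D_{g_\tau}=D^*$, and $g_\tau\to f$ in $\mathcal L_1$ and $\mathcal L_2$ as $\tau\to0$. There is $a>0$, depending only on $f$, $D'$, $D^*$ and $K$, such that for all selectors, all $n$ and $g=g_\tau$,*

$$P_g\big\{\mathrm{ISE}_{g,n}(\hat h_n)\le an\tau^2\,\Phi_n(g)\big\}\le e^{n\tau^2/2}P_f(\hat T>D')^{1/2}+\frac1{an\tau^2}. \tag{14}$$

**Proof.** Clearly $g$ is a density and $|g-f|\le2\tau f$. For $t>D$ we have $\varphi_g(t)=(\tau/2)\varphi_f(t-\omega)$. It follows that $D_g=D^*$. It also follows that the integrated squared bias of $g$ at $T=D'$ equals $\gamma\tau^2$, where $\gamma>0$ does not depend on $\tau$. Put $a=\gamma/\{4R(K)D^*\}$.

Since $n\Phi_n(g)\le R(K)D^*$, the event in (14) implies $\mathrm{ISE}_{g,n}(\hat h_n)\le\gamma\tau^2/4$. If $\hat T\le D'$, then (6) gives

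$$\mathrm{ISE}_{g,n}(\hat h_n)^{1/2}\ge\tau\sqrt\gamma-\|\kappa_{D'}(\varphi_n-\varphi_g)\|. \tag{15}$$

The squared norm on the right has $P_g$-mean at most $R(K)D'/n$. It therefore reaches $\gamma\tau^2/4$ with probability at most $1/(an\tau^2)$.

Finally, the likelihood ratio of the sample has $P_f$-second moment at most $(1+\tau^2)^n$. By the Cauchy–Schwarz inequality, $P_g(\hat T>D')\le e^{n\tau^2/2}P_f(\hat T>D')^{1/2}$. ∎

**Proof of Theorem 1.** For $j\ge2$, let $G_j$ be the set of $f\in\mathcal F_{D_\infty}$ such that $D_f>D_j$ and, for some integer $m\ge j$,

$$P_f\{\mathrm{ISE}_{f,n}(\hat h_n)>j\Phi_n(f)\}>1-1/j\quad\text{for all }n\in[m,jm]. \tag{16}$$

We check first that $G_j$ is open. The condition $D_f>D_j$ is open, because $\varphi_f(t)$ is continuous in $f$. For a fixed sample, $\mathrm{ISE}_{f,n}(\hat h_n)$ is continuous in $f$, while $\Phi_n$ is upper semicontinuous, being an infimum of continuous functions. The law of the sample is continuous in total variation. By Fatou's lemma, the probability in (16) is thus lower semicontinuous in $f$, as required.

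Next we check that $G_j$ is dense. Every member of $\mathcal F_{D_\infty}$ can be approximated by densities with band limit strictly below $D_\infty$. If $D_\infty<\infty$, use a slight dilation; if $D_\infty=\infty$, convolve with a rescaled Fejér–de la Vallée-Poussin density. By the first assertion of Lemma 7, these densities can in turn be approximated by densities with band limit $D_k$, for some $k\ge j$.

So fix $f$ with $D_f=D_k$, $k\ge j$. Take $D^*=D_{k+1}$ and $D'=(D_k+D_{k+1})/2$. By Lemma 6, $P_f(1/\hat h_n>D')\to0$. Apply Lemma 7 with $\tau^2=2j/(am)$ and $m$ large. For $n\in[m,jm]$ we have $2j\le an\tau^2\le2j^2$, so

$$P_{g_\tau}\{\mathrm{ISE}_{g_\tau,n}(\hat h_n)\le j\Phi_n(g_\tau)\}\le e^{j^2/a}\sup_{l\ge m}P_f(1/\hat h_l>D')^{1/2}+\frac1{2j}.$$

This is less than $1/j$ for large $m$. Then $g_\tau\in G_j$, and $g_\tau\to f$ as $m\to\infty$.

Thus $\bigcap_jG_j$ is residual. Each of its members has $D_f=D_\infty$ and satisfies (16) with some $m=m_j\geq j$, for every $j$. The union of the intervals $[m_j,jm_j]$ has upper density one, and the asserted divergence holds along it. The last statement of the theorem follows, noting for (iii) that $E_f\inf_h\mathrm{ISE}_{f,n}(h)\le\Phi_n(f)$. ∎

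Under hypothesis (i), this proof uses the form of the estimator only through (15). That inequality also holds for any $\mathcal L_2$-valued estimator whose Fourier transform vanishes outside $[-\hat T,\hat T]$. Indeed, by (7), its ISE is at least $\|\varphi_g\|_{D',\infty}^2\ge\gamma\tau^2$ when $\hat T\le D'$. Hence no estimator, of kernel type or not, can both have a band limit converging in probability to $D_f$ and attain the MISE rate $n^{-1}$ at every band-limited $f$.

**Proof of Theorem 2.** By Theorem 1, each of (a) and (b) implies (c). Assume (c). Then every $D\in\mathcal D$ admits $S_D\in(0,D)$ with $\mathcal D\cap(S_D,D)=\emptyset$. Let $\lambda_n=\lambda_0+\sqrt n$ and, with $\inf\emptyset=\infty$,

$$\tilde D=\frac{\hat D_{\lambda_n}}{1+1/n},\qquad T^*=\inf\{d\in\mathcal D:d\ge\tilde D\}.$$

This is a monotone function of $\tilde D$, hence measurable. Set $\hat T=T^*$ if $T^*\le n$, and $\hat T=\hat T_{CV}$ otherwise.

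Let $D=D_f\in\mathcal D$. By Lemma 5(c), $P(\tilde D\le S_D)$ is exponentially small. If $D<\infty$, Lemma 5(b) gives $P(\tilde D>D)\le Cne^{-c\sqrt n}$. Since $T^*=D$ whenever $S_D<\tilde D\le D$, we conclude that $P(T^*\ne D)=o(n^{-2})$. Note also that $I(T)\le2r+2R(K)n$ for $T\le n$.

If $D=\infty$, then $\hat T=\hat T_{CV}$ with probability $1-o(n^{-2})$, and $EI(\hat T)\le EI(\hat T_{CV})+o(n^{-1})$. So $\hat T$ inherits the consistency and asymptotic optimality noted after (11).

If $D<\infty$ and $n\ge D$, then $\hat T=D$ on $\{T^*=D\}$, which gives consistency. Moreover,

$$nI(\hat T)\le nI(D)+\{2rn+2R(K)n^2+nI(\hat T_{CV})\}\mathbf 1\{T^*\ne D\}.$$

The last term has mean tending to zero, because $nI(\hat T_{CV})$ has a bounded $p$th moment. Lemma 1 now gives asymptotic optimality. Hence (a) and (b) hold. ∎

**Proof of Theorem 3.** Inequality (3) is (11) with $\eta$ relabeled, and the uniform bound follows from $r\le Cn\Phi_n$.

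The case $D=\infty$ of (b) was settled after (11). Suppose that $D<\infty$ and that $\hat h_{CV}$ is consistent or asymptotically optimal at $f$. By Lemma 6, $P_f(\hat T_{CV}>2D)\to0$. Apply Lemma 7 with $D'=2D$, $D^*=3D$ and $\tau^2=z/n$, for a fixed $z>0$. It gives $\liminf_n\rho_n(\hat h_{CV},g_\tau)\ge az-1$. For large $z$ this contradicts (a).

In (c), consistency follows from Lemma 5(b) and (c). The risk bound follows from Lemmas 5(a), 3 and 1. ∎

**Proof of Theorem 4.** For part (a), take $\alpha\le1/3$ and $\lambda=C_1\log(1/\alpha)$. Here $C_1$ depends only on $K$ and is so large that $\lambda\ge\lambda_0$ and $\lambda e^{-c\lambda}\le C\alpha^2$, for the constants $c$ in Lemmas 3 and 5. Write

$$\hat T_2=(1+\alpha)\hat D_\lambda,\qquad\hat r=R(f_{n,\hat h_{CV}}),\qquad F=\{\hat T_{CV}\ge L\hat r\}.$$

The selector uses $\hat T_{CV}$ on $F$ and $\hat T_2$ on $F^c$. By (11), $\hat r\to r$ in probability.

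Whatever the value of $L$, the loss is at most $I(\hat T_{CV})+I(\hat T_2)$. By Theorem 3(a) and Lemmas 5(a), 3 and 1,

$$\sup_{n\ge n_0}\ \sup_{f\in\mathcal F}\rho_n(\tilde h,f)\le C\lambda. \tag{17}$$

If $D=\infty$, then $\hat T_{CV}\to\infty$ in probability, so $P(F^c)\to0$. Lemma 5(a) gives

$$E[I(\hat T_2)\mathbf 1_{F^c}]\le C\lambda\Phi_nP(F^c)+Cr/n=o(\Phi_n).$$

Thus $\tilde h$, like $\hat h_{CV}$, is asymptotically optimal at $f$.

Now let $D<\infty$. We compare both candidates with $T=D$. On the event

$$G=\{D/(1+\alpha)<\hat D_\lambda\le(1+\alpha)D\}$$

we have $I(D)\le I(\hat T_2)\le I((1+\alpha)^2D)$. Off this event we use Lemma 5(a), together with $n\Phi_n\le R(K)D$ and Lemma 3. This gives

$$nE\{I(\hat T_2)-I(D)\}_+\le CD\{\alpha+\lambda P(G^c)+e^{-c\lambda}\}, \tag{18}$$

a bound valid for all $n$, all $\alpha\in(0,1]$ and all $\lambda\ge\lambda_0$. By Lemma 5(b) and (c), $\limsup P(G^c)\le Ce^{-c\lambda}/\alpha$. With our choice of $\lambda$, the upper limit of (18) is at most $C\alpha D$.

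For the other candidate, apply Lemma 4 with $\eta=\alpha$. By (10),

$$n\{I(\hat T_{CV})-I(D)\}_+\mathbf 1_F\le6\alpha R(K)D+5W\mathbf 1_F.$$

On the event $F\cap\{\hat r\ge r/2\}\cap\{W>\alpha D\}$, inequality (9) gives

$$R(K)Lr/2\le nA(\hat T_{CV})\le2R(K)D+2W\le CW/\alpha,$$

so that $W\ge c\alpha Lr$ there. Since $EW^p\le C_\alpha r^p$ and $P(\hat r<r/2)\to0$,

$$\limsup_nE[W\mathbf 1_F]\le\alpha D+C_\alpha r(c\alpha L)^{1-p}.$$

As $r\le D/\pi$, we can choose $L$, depending only on $\alpha$ and $K$, so that the right side is at most $2\alpha D$.

Adding the two bounds and using Lemma 1, we obtain $\limsup_n\rho_n(\tilde h,f)\le1+C_2\alpha$, where $C_2\ge2$ depends only on $K$. Taking $\alpha=\varepsilon/C_2$ and recalling (17) proves (a).

For (b), Lemma 6 gives $\limsup P_f(\hat T>2D)\le C_f\varepsilon^{1/3}$. Apply Lemma 7 with $D'=2D$, $D^*=3D$ and $n\tau^2=\frac16\log(1/\varepsilon)$. The upper limit of the right side of (14) is at most

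$$C_f^{1/2}\varepsilon^{1/12}+\frac6{a\log(1/\varepsilon)},$$

which is less than $1/2$ for all sufficiently small $\varepsilon$. Hence $\liminf_n\rho_n(\hat h,g_\tau)\ge(a/12)\log(1/\varepsilon)$, and $g_\tau\in\mathcal F_{3D}$. ∎

**Proof of the claim in Example 2.** Take $\alpha=\alpha_n$ and $\lambda=\lambda_n$ in (18), and let $S=D/(1+\alpha_n)$. By (5), $n\|\varphi\|_{S,D}^2\ge c_fn(\log n)^{-s}$ for large $n$, which eventually exceeds $4\lambda_nD$. Lemma 5(b) and (c) then show that $\lambda_nP(G^c)\to0$. So the right side of (18) tends to zero, and Lemma 1 gives asymptotic optimality. ∎

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press, Oxford.

Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates. *Biometrika* **71**, 353-360.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

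Chacón, J. E., Montanero, J. and Nogales, A. G. (2007). A note on kernel density estimation at a parametric rate. *J. Nonparametr. Stat.* **19**, 13-21. arXiv:1111.4542.

Chacón, J. E., Montanero, J., Nogales, A. G. and Pérez, P. (2007). On the existence and limit behavior of the optimal bandwidth for kernel density estimation. *Statist. Sinica* **17**, 289-300.

Comte, F., Rozenholc, Y. and Taupin, M.-L. (2006). Penalized contrast estimator for adaptive density deconvolution. *Canad. J. Statist.* **34**, 431-452.

Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

Devroye, L. (1983). On arbitrarily slow rates of global convergence in density estimation. *Z. Wahrsch. Verw. Gebiete* **62**, 475-483.

Ding, J., Tarokh, V. and Yang, Y. (2018). Bridging AIC and BIC: a new criterion for autoregression. *IEEE Trans. Inform. Theory* **64**, 4024-4043.

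Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.* **35**, 1238-1277.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Lerasle, M., Magalhães, N. and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. Birkhäuser. arXiv:1511.02112.

Politis, D. N. (2003). Adaptive bandwidth choice. *J. Nonparametr. Stat.* **15**, 517-533.

Rudemo, M. (1982). Empirical choice of histograms and kernel density estimators. *Scand. J. Statist.* **9**, 65-78.

Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.

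Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937-950.
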